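# Optimal Regret Tails in Smoothed Online Convex Optimization via Pessimistic Plan Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smoothed online convex optimization when multi-step predictions carry correlated random errors. Earlier work bounds the mean and the concentration of the dynamic regret for particular algorithms. We ask: *how unlikely can an online algorithm make a large regret?* We answer this exactly for quadratic switching costs and strongly convex stage costs that are linear in the predicted parameter. Convex constraints, nonsmooth costs and sub-Gaussian errors are allowed.

We introduce Receding Horizon Pessimistic Averaging (RHPA), which attains the minimax exponential moment of the regret for every horizon $T$. The value is an explicit product, and the worst case is the unconstrained quadratic problem with Gaussian errors. We then determine the best exponential rate at which the probability of regret above $rT$ can decay. One algorithm attains this rate at every level $r$, together with the optimal mean regret per stage. Algorithms that are affine in the predictions cannot do so.

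## 1 Introduction

In smoothed online convex optimization (SOCO), an agent pays a time-varying stage cost and a penalty for changing its action. The penalty makes a good action depend on future costs, so the agent plans with predictions. Chen et al. [2] proposed a stochastic model in which prediction errors accumulate with the lead time and are correlated across stages. Such errors can mislead the agent for many stages in a row. An operator who must stay within a budget therefore needs to know the tail of the regret as well as its mean.

Under this model, [2] proves mean and concentration bounds for the algorithm AFHC, and [3] analyzes its generalization CHC. Li and Li [1] introduce the gradient-based algorithm RHIG. They show that its dynamic regret exceeds their bound on its mean by $b$ with probability at most $\exp(-c\min(b^2/K^2,b/K))$, where $K$ has order $T$. Later work bounds the regret of model predictive control (MPC) by the prediction errors, for linear-quadratic systems [5] and for constrained systems with small errors [6].

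These results give upper bounds for chosen algorithms. With summable correlations, using an operator norm in the proof in [1] already gives some exponent of order $T$. What they leave open is *which regret tail is the best possible, and whether attaining it costs anything in the mean.*

**Our contributions.** We settle both questions for quadratic switching costs and strongly convex stage costs that are linear in the parameter.

First, we find the minimax value of $\mathbb E\exp(\sigma\,\mathrm{Reg})$ for every $T$ and $\sigma>0$, with no slack in the constants (Theorems 1 and 2). Our algorithm RHPA attains it. In particular, constraints and non-quadratic costs do not make the worst case any worse than the quadratic Gaussian one. The exact minimax expected regret follows.

Second, we find the optimal exponent $I(r)$ of $\mathbb P(\mathrm{Reg}\ge rT)$. A single algorithm attains it for all $r$ and also has the optimal mean regret per stage (Theorems 3 and 4).

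Third, we show that this combination requires a nonlinear response to the predictions, even on the quadratic Gaussian problem (Theorem 5). This rules out MPC, AFHC, CHC, and RHIG with its gradient-descent initialization.

**Additional related work:** For unconstrained linear-quadratic control, the optimal expected regret is computed in [7] and the optimal worst-case regret in [8]. Distributionally robust versions appear in [9, 10]. Exponential criteria for such systems are classical [11, 12, 13], and Theorem 2 is a calculation of that classical kind. The main new step is the matching upper bound for general convex costs, where the linear theory does not apply. Regret tails in bandit problems are studied in [14].

RHPA draws on three earlier ideas. It averages plans, as AFHC and CHC do [4, 3]. It plans against an adverse scenario, as in Whittle's risk-sensitive certainty equivalence [12]. It chooses that scenario to cancel the first-order change of a potential, as in defensive forecasting [15].

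**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. Trajectories consist of $T$ blocks, and $T\times T$ matrices act on them blockwise. The vector of block norms of $u$ is $|u|\in\mathbb R^T$. The projection $\Pi_{>s}$ keeps the blocks after $s$; $\Pi_{\le s}$ and similar symbols are analogous.

## 2 Problem Formulation

Fix $\alpha,\beta>0$. The total cost of actions $x_1,\dots,x_T\in\mathbb R^n$ is

$$
C(x;\theta)=\sum_{t=1}^T\Big[\frac\alpha2\|x_t\|^2+\phi_t(x_t)-\langle\theta_t,x_t\rangle+\frac\beta2\|x_t-x_{t-1}\|^2\Big].
$$

Constraints enter through infinite values of $\phi_t$. Up to terms free of $x$, the tracking cost $\frac\alpha2\|x-\vartheta\|^2$ is the case $\theta=\alpha\vartheta$. A known $x_0$ only shifts $\theta_1$, so we take $x_0=0$. Then

$$
C(x;\theta)=\tfrac12\langle x,Hx\rangle-\langle\theta,x\rangle+\phi(x),\qquad \phi(x)=\sum_t\phi_t(x_t).
$$

Here $H$ is tridiagonal, with off-diagonal entries $-\beta$ and diagonal entries $\alpha+2\beta$, except that $H_{TT}=\alpha+\beta$.

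**Prediction model.** Following [2, 1], the prediction $\theta_{t|s}$ available after stage $s$ satisfies

$$
\theta_t-\theta_{t|s}=\sum_{i=s+1}^tP(t-i)e_i,\qquad P(j)\in\mathbb R^{n\times q}.
$$

Write $\theta^s=(\theta_{t|s})_{t=1}^T$, and let $\mathbf P$ be the lower triangular matrix with blocks $P(t-i)$. The initial prediction $\theta^0$ is deterministic, $\theta^s=\theta^0+\mathbf P\Pi_{\le s}e$, and $\theta^T=\theta$.

**Protocol.** The agent knows $C$, $\mathbf P$ and $\theta^0$. At stage $t$ it selects $x_t$ and then observes $e_t$. This is equivalent to observing the predictions, since $\theta^t-\theta^{t-1}$ determines $e_t$ up to a component that affects no cost and can be projected away.

**Performance metrics.** The dynamic regret of an algorithm $\mathcal A$ is

$$
\mathrm{Reg}(\mathcal A)=C(x^{\mathcal A};\theta)-C(x^*;\theta),
$$

where $x^*$ minimizes $C(\cdot;\theta)$. We study its mean, exponential moments and tail. Our algorithms are deterministic, and the lower bounds in Theorems 2 and 4 also cover randomized ones.

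**Assumption 1.** Each $\phi_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

**Assumption 2.** $\|P(j)\|\le p_j$ for given numbers $p_j$ with $p_0>0$. Moreover, $\mathbb E[\exp\langle u,e_t\rangle\mid e_{<t}]\le\exp(\|u\|^2/2)$ for all $u\in\mathbb R^q$.

For fixed $(\alpha,\beta,q,p)$, let $\mathcal I_T$ be the class of all such instances, in any dimension $n$. The *reference instance* has $n=q$, $\phi=0$, $P(j)=p_jI$, independent standard Gaussian $e_t$, and any $\theta^0$.

Compared with [1], we restrict the switching cost and the way the parameter enters. In exchange, we need neither smoothness nor bounded gradients. The costs in the lower bound and in the planning experiment of [1] have our form.

## 3 Receding Horizon Pessimistic Averaging (RHPA)

RHPA takes its weights from the reference instance, so we describe that instance first.

### 3.1 Preliminary: the reference instance

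Let $L=\alpha+4\beta$ and $\lambda=\frac{\sqrt L-\sqrt\alpha}{\sqrt L+\sqrt\alpha}$. Define

$$
a_t=\frac{\lambda^{-t}-\lambda^t}{\sqrt{\alpha L}\,(1+\lambda^{2T+1})},\qquad v_t=\lambda^t+\lambda^{2T+1-t},\qquad c_t=\frac{a_t}{v_t},
$$

$$
\omega_s=\sum_{j=0}^{T-s}p_jv_{s+j},\qquad \Omega_s=\sum_{i=s}^T\omega_i^2,\qquad \Omega_{T+1}=0.
$$

Let $\Gamma$ be upper triangular, with $\Gamma_{ki}=\sqrt{c_k-c_{k-1}}\,\omega_i$ for $k\le i$.

**Lemma 1.** On the reference instance, every online algorithm satisfies $\mathrm{Reg}=\frac12\|\Gamma e-u\|^2$, where $u_k$ depends only on $e_{<k}$ and the algorithm's own randomness. If the actions are affine in $e$, so is $u$.

Full-horizon MPC is the choice $u=0$, which minimizes the mean. However, the blocks of $\Gamma e$ are positively correlated. A nonzero $u$ can therefore protect against the errors that would enlarge a regret already incurred.

### 3.2 Our algorithm: RHPA for general convex costs

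The algorithm has one parameter $\sigma\in(0,\sigma_T)$, where

$$
\sigma_T=\Big(\max_{1\le s\le T}c_s\Omega_s\Big)^{-1}.
$$

Let $\bar P$ be the lower triangular matrix with entries $p_{t-i}$. For $1\le s\le T$, define

$$
\ell_s=\frac{c_s\omega_s}{1-\sigma c_s\Omega_{s+1}},\qquad
d^s_i=\begin{cases}0,&i<s,\\1,&i=s,\\ \sigma\ell_s\omega_i,&i>s,\end{cases}\qquad
b^s=H^{-1}\bar Pd^s.
$$

Set $n^s_t=1$ for $t\le s$ and $n^s_t=\ell_sv_t/b^s_t$ for $t>s$. Finally, let

$$
N_s=\operatorname{diag}(n^s_1,\dots,n^s_T),\quad N_{T+1}=I,\quad M_s=I-N_s,\quad \Sigma_s=\mathbf P\Pi_{>s}\mathbf P^\top .
$$

None of these quantities depends on $\phi$.

> **Algorithm 1: RHPA$(\sigma)$**
>
> 1. Set $z^0=\arg\min_zC(z;\theta^0)$ and $w^0=0$.
> 2. For $s=1,\dots,T$, play $x_s=z^{s-1}_s-w^{s-1}_s$, receive $\theta^s$, and solve jointly
>
> $$w^s=w^{s-1}+N_s(z^s-z^{s-1}),\tag{1}$$
>
> $$z^s=\arg\min_z\,C\big(z;\ \theta^s+\sigma\Sigma_sw^s-N_{s+1}^{-1}M_{s+1}Hw^s\big).\tag{2}$$

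The plan $z^s$ is a guess at the hindsight optimum, including its past stages. The agent follows only the fraction $M_s$ of each revision of the plan, and $w^s$ accumulates the rest. The term $\sigma\Sigma_sw^s$ moves the prediction in the direction that makes this gap most expensive. The last term in (2) accounts for the part of the next revision that can still be followed.

**Lemma 2.**

(i) For each $t$, we have $0<n^1_t\le n^2_t\le\dots\le n^t_t=1$. With $n^0_t=0$, the action is therefore a convex combination of earlier plans:

$$
x_t=\sum_{s=0}^{t-1}(n^{s+1}_t-n^s_t)\,z^s_t.\tag{3}
$$

(ii) The system (1)–(2) has a unique solution. An iteration that takes one proximal step of each $\phi_t$ converges to it linearly.

By (3), the actions are feasible. RHPA costs more than RHIG, because it solves a full-horizon problem at each stage.

## 4 General Regret Analysis

For $0\le\sigma<\sigma_T$, define

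$$
\kappa_s=\frac{1-\sigma c_s\Omega_{s+1}}{1-\sigma c_s\Omega_s}\ge1,\qquad \Lambda_T(\sigma)=\frac q2\sum_{s=1}^T\log\kappa_s.
$$

**Theorem 1 (General regret bound).** Consider any instance in $\mathcal I_T$ and $0<\sigma<\sigma_T$. For every error sequence $e$, RHPA$(\sigma)$ satisfies

$$
\sigma\,\mathrm{Reg}\le\frac12\sum_{s=1}^T\Big(\|e_s\|^2-\frac{\|e_s-h_s\|^2}{\kappa_s}\Big),\tag{4}
$$

where $h_s=\sigma(\mathbf P^\top w^{s-1})_s$ depends only on $e_{<s}$. Consequently,

$$
\mathbb E\exp(\sigma\,\mathrm{Reg})\le\exp\Lambda_T(\sigma)=\prod_{s=1}^T\kappa_s^{q/2}.
$$

Up to the constant $\Lambda_T(\sigma)$, the right side of (4) is a Gaussian log-likelihood ratio. Thus the regret can be large only when the observed errors give strong evidence against the prediction model. The bound cannot be improved.

**Theorem 2 (Matching lower bound).** On the reference instance, every online algorithm has $\mathbb E\exp(\sigma\,\mathrm{Reg})\ge\exp\Lambda_T(\sigma)$ for $0<\sigma<\sigma_T$. For $\sigma\ge\sigma_T$, this expectation is infinite.

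**Corollary 1 (Expected regret and concentration).** The minimax expected regret is

$$
\sup_{\mathcal I_T}\ \inf_{\mathcal A}\ \mathbb E\,\mathrm{Reg}(\mathcal A)=\mu_T:=\frac q2\sum_{s=1}^Tc_s\omega_s^2 .
$$

For $R>\mu_T$, RHPA with $\sigma=\sigma_T(1-\sqrt{\mu_T/R})$ satisfies

$$
\mathbb P(\mathrm{Reg}\ge R)\le\exp\!\big(-\sigma_T(\sqrt R-\sqrt{\mu_T})^2\big).
$$

**Impact of the constraints.** Theorems 1 and 2 show that the reference instance is exactly the hardest in $\mathcal I_T$. This does not follow from monotonicity in the cost, because extra convexity can increase the regret. For example, take $n=q=1$, $P(0)=\lambda$, $P(1)=-1$, and all other $P(j)=0$. The proof of Lemma 1 applies to signed coefficients and gives optimal mean regret $O(1)$ when $\phi=0$. Adding $\phi_t(x)=x^2$ destroys the cancellation in $\omega_s$, and the optimal mean becomes $\Theta(T)$.

## 5 The Optimal Tail Exponent

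We now let $T\to\infty$ under one more condition.

**Assumption 3.** $\sum_jp_j<\infty$.

Let $\rho_0=\lambda^2$, which is the decay factor in the lower bound of [1]. Set

$$
\nu=\frac{\big(\sum_jp_j\lambda^j\big)^2}{(1-\rho_0)\sqrt{\alpha L}},\qquad
\Lambda(\sigma)=\frac q2\log\frac{1-\rho_0\nu\sigma}{1-\nu\sigma},\qquad
\mu=\Lambda'(0)=\frac{q\big(\sum_jp_j\lambda^j\big)^2}{2\sqrt{\alpha L}} .
$$

**Lemma 3.** The sequence $\sigma_T$ decreases to $\sigma_*=1/\sup_{k\ge0}\nu_k\in[\frac1{4\nu},\frac1\nu]$, where

$$
\nu_k=\frac{1}{\sqrt{\alpha L}\,(1+\lambda^{2k+1})}\sum_{i=0}^k\Big(\sum_{j=0}^{k-i}p_j\big(\lambda^{i+j}+\lambda^{2k+1-i-j}\big)\Big)^2 .
$$

For $0\le\sigma<\sigma_*$, we have $\Lambda_T(\sigma)/T\to\Lambda(\sigma)$ and $\Lambda_T'(\sigma)/T\to\Lambda'(\sigma)$.

For $r>\mu$, define

$$
I(r)=\sup_{0\le\sigma<\sigma_*}\big[\sigma r-\Lambda(\sigma)\big],\qquad r_*=\lim_{\sigma\uparrow\sigma_*}\Lambda'(\sigma).
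$$

For $r<r_*$, the maximizer is the smaller root of $(1-\nu\sigma)(1-\rho_0\nu\sigma)=\mu/r$. For $r\ge r_*$, the function $I$ is affine with slope $\sigma_*$.

**Theorem 3 (One algorithm for all levels).** Under Assumptions 1–3, there is an online algorithm such that, uniformly over $\mathcal I_T$,

$$
\mathbb E\,\mathrm{Reg}\le\mu T+o(T)\qquad\text{and}\qquad\mathbb P(\mathrm{Reg}\ge rT)\le\exp\big(-TI(r)+o(T)\big)\quad\text{for every }r>\mu .
$$

**Theorem 4 (Lower bound on the tail).** On the reference instance, every sequence of online algorithms satisfies $\mathbb P(\mathrm{Reg}\ge rT)\ge\exp(-TI(r)-o(T))$ for every $r>\mu$.

**The two regimes.** The proof of Theorem 4 exhibits the errors that force a large regret. Below $r_*$, they are spread over the horizon and are larger and more persistent than the model predicts. Above $r_*$, the additional regret comes from one burst of errors. Such affine pieces are familiar from large deviations of Gaussian quadratic forms [16].

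**The need for nonlinearity.** The algorithm in Theorem 3 learns $\sigma$ online and becomes more cautious during bursts. Some such nonlinearity is necessary.

**Theorem 5 (Affine algorithms).** On the reference instance, consider deterministic algorithms whose actions are affine in $e$. If $\mathbb E\,\mathrm{Reg}\le\mu T+o(T)$, then for every $r\in(\mu,r_*)$,

$$
\liminf_{T\to\infty}\frac1T\log\mathbb P(\mathrm{Reg}\ge rT)>-I(r).
$$

## 6 Numerical Example

We evaluate the formulas for the planning problem in [1], with $q=1$, $\alpha=1$, $\beta=0.5$ and $p_j=0.7^j$. With unlimited lookahead, the expected regret bound of [1] is asymptotically about $25.4$ per stage. The optimal value is $\mu\approx0.437$, and $I(2\mu)\approx0.136$. So the probability of twice the optimal mean regret can be made to decay like $\exp(-0.136\,T)$, and no faster. These guarantees remain attainable under any convex constraints on the individual actions.

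## 7 Conclusion

We determined the minimax exponential moments and the optimal tail exponent of dynamic regret for a class of constrained SOCO problems with correlated prediction errors. The optimal mean and the optimal tail can be attained together, although not by an affine algorithm. Open directions include: 1) general switching costs and nonlinear dependence on the parameter; 2) a bounded number of gradient steps per stage; and 3) a rate for the $o(T)$ terms in Theorem 3, which our construction does not quantify.

# Appendices

Appendix A proves Lemmas 1 and 2. Appendix B proves Theorem 1, and Appendix C proves Theorem 2 and Corollary 1. Appendix D proves Lemma 3 and Theorem 3. Appendix E proves Theorems 4 and 5.

## A Proofs of Lemmas 1 and 2

### A.1 Supporting identities

Both $a$ and $v$ solve $\beta(u_{t-1}+u_{t+1})=(\alpha+2\beta)u_t$, with $a_0=0$ and $v_{T+1}=v_T$. Expanding the definitions gives

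$$
v_sv_t(c_t-c_s)=\psi(t-s),\qquad \psi(j):=\frac{\lambda^{-j}-\lambda^j}{\sqrt{\alpha L}},\qquad\psi(1)=\frac1\beta.\tag{5}
$$

On $\{0,\dots,T\}$, the sequence $c$ increases from $c_0=0$, and $v$ decreases. Multiplication by $H$ now verifies that $G=H^{-1}$ has entries $G_{st}=v_sv_tc_{\min(s,t)}>0$. Explicitly,

$$
G_{s,s+j}=\frac{\lambda^j(1-\lambda^{2s})(1+\lambda^{2(T-s-j)+1})}{\sqrt{\alpha L}\,(1+\lambda^{2T+1})}.\tag{6}
$$

In particular, $b^s>0$.

We have $\omega=\bar P^\top v$ and

$$
\langle\omega,d^s\rangle=\omega_s+\sigma\ell_s\Omega_{s+1}=\ell_s/c_s.\tag{7}
$$

Since $\bar Pd^s$ vanishes before $s$, it follows that $b^s_t=a_t\ell_s/c_s$ for $t\le s$. Hence $(N_sb^s)_t=(\ell_s/a_s)G_{ts}$ for all $t$, so $HN_sb^s$ is supported on the coordinate $s$. Both $M_s$ and $M_{s+1}$ vanish there, which gives

$$
(H-M_kHM_s)\,b^s=N_k\bar Pd^s,\qquad k\in\{s,s+1\}.\tag{8}
$$

Also, $(\bar P^\top N_sb^s)_i=\ell_s\omega_i$ for $i\ge s$, and $1-\sigma\ell_s\omega_s=1/\kappa_s$. Therefore

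$$
d^s_i-\sigma(\bar P^\top N_sb^s)_i=d^s_i-\sigma\ell_s\omega_i=\mathbf 1_{\{i=s\}}/\kappa_s,\qquad i\ge s.\tag{9}
$$

### A.2 Proof of Lemma 1

Let $V$ be lower triangular, with $V_{tk}=\sqrt{c_k-c_{k-1}}\,v_t$ for $k\le t$. Then $G=VV^\top$ and $x^*=G\theta$, so

$$
\mathrm{Reg}=\tfrac12\langle x-G\theta,H(x-G\theta)\rangle=\tfrac12\|V^\top\theta-V^{-1}x\|^2 .
$$

The block $(V^\top\theta)_k$ equals $(\Gamma e)_k$ plus an affine function of $e_{<k}$. The block $(V^{-1}x)_k$ is linear in $x_1,\dots,x_k$, which are chosen before $e_k$ is seen. ∎

### A.3 Proof of Lemma 2(i)

Fix $t$ and put

$$
F(i)=\omega_i^{-1}\sum_{j=0}^{T-i}p_jv_{i+j}c_{\min(t,i+j)}.
$$

Then $b^s_t=v_t\sum_id^s_i\omega_iF(i)$. The formula $n^s_t=\ell_sv_t/b^s_t$ also holds at $s=t$, so for $s\le t$,

$$
\frac1{n^s_t}=\Big(\frac1{c_s}-\sigma\Omega_{s+1}\Big)F(s)+\sigma\sum_{i>s}\omega_i^2F(i).
$$

For $s<t$, subtraction gives

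$$
\frac1{n^s_t}-\frac1{n^{s+1}_t}=(1-\sigma c_s\Omega_{s+1})\frac{F(s)}{c_s}-(1-\sigma c_{s+1}\Omega_{s+1})\frac{F(s+1)}{c_{s+1}} .
$$

Both parentheses are positive, and the first is larger. It thus suffices to show that $F(s)/c_s\ge F(s+1)/c_{s+1}$. Write

$$
\frac{F(s)}{c_s}-1=\frac{\sum_{j=0}^{T-s}p_jU_j(s)}{\sum_{j=0}^{T-s}p_jG_{s,s+j}},\qquad U_j(s)=v_sv_{s+j}\big(c_{\min(t,s+j)}-c_s\big)\ge0 .
$$

The ratio $U_j(s)/G_{s,s+j}$ is nondecreasing in $j$. Deleting the term $j=T-s$ from both sums therefore does not increase the quotient.

For each remaining $j$, (6) gives $G_{s,s+j}\le G_{s+1,s+1+j}$. For the numerator, use (5). If $s+j<t$, then $U_j(s)=\psi(j)=U_j(s+1)$. Otherwise,

$$
U_j(s)=\frac{v_{s+j}}{v_t}\psi(t-s)\ge\frac{v_{s+1+j}}{v_t}\psi(t-s-1)=U_j(s+1).
$$

This proves the monotonicity.

Finally, put $y^s=z^s-w^s$. By (1),

$$
y^0=z^0,\qquad y^s=y^{s-1}+M_s(z^s-z^{s-1}).
$$

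The block $y^s_t$ is constant for $s\ge t-1$, so $x=y^T$. Summation by parts gives (3). ∎

### A.4 Proof of Lemma 2(ii)

The case $T=1$ is immediate, so let $T\ge2$. Substitute (1) into the optimality condition for (2) and multiply by $N_{s+1}$. Since $N_{s+1}H+M_{s+1}HN_s=H-M_{s+1}HM_s$, the system becomes

$$
0\in N_{s+1}\partial\phi(z)+\big(H-M_{s+1}HM_s-\sigma N_{s+1}\Sigma_sN_s\big)z-f
$$

for a known vector $f$. Write the matrix as $A-K$, where $A$ is the positive diagonal part of $H-M_{s+1}HM_s$. The solutions are the fixed points of

$$
z_t\ \mapsto\ \operatorname{prox}_{n^{s+1}_t\phi_t/A_{tt}}\big((Kz+f)_t/A_{tt}\big),\qquad 1\le t\le T.\tag{10}
$$

Define $\bar K$ in the same way as $K$, with $\bar P$ in place of $\mathbf P$. It is nonnegative and satisfies $|Kz|\le\bar K|z|$. It is irreducible because the diagonal entries of $M_s$ and $M_{s+1}$ lie in $[0,1)$. By (8) and (9),

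$$
(A-\bar K)b^s=N_{s+1}\bar P\,(d^s-\Pi_{>s}d^s),
$$

which is nonnegative and nonzero. Multiply by $A^{-1}$ and pair with the left Perron vector of $A^{-1}\bar K$. This shows that the Perron root is below one.

Proximal maps are nonexpansive. Hence (10) is a contraction in the maximum norm weighted by the right Perron vector. ∎

## B Proof of Theorem 1

### B.1 Supporting lemma

**Lemma 4.** Let $\Delta\in(\mathbb R^n)^T$, and let $u\in(\mathbb R^q)^T$ vanish before block $s$. Then

$$
\sigma\langle\Delta,(H-M_sHM_s)\Delta\rangle-2\sigma\langle\mathbf Pu,N_s\Delta\rangle+\|u\|^2-\frac{\|u_s\|^2}{\kappa_s}\ge0 .
$$

*Proof.* The off-diagonal entries of $H-M_sHM_s$ are nonpositive. So replacing $(\Delta,u,\mathbf P)$ by $(|\Delta|,|u|,\bar P)$ cannot increase the left side.

The result is a quadratic form in $y=(|\Delta|,|u|_{\ge s})$. Its symmetric matrix $S$ has nonpositive off-diagonal entries. Equations (8) and (9) say that $Sm=0$ for the strictly positive vector $m=(b^s,d^s_{\ge s})$. The standard ground-state identity then gives

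$$
y^\top Sy=\sum_{i<j}(-S_{ij})m_im_j\Big(\frac{y_i}{m_i}-\frac{y_j}{m_j}\Big)^2\ge0.\qquad∎
$$

### B.2 Proof of the theorem

Let $y^s=z^s-w^s$ and $\Delta^s=z^s-z^{s-1}$. Define the adverse scenario

$$
\hat e^s=\Pi_{\le s}e+\sigma\Pi_{>s}\mathbf P^\top w^s,\qquad \hat\theta^s=\theta^0+\mathbf P\hat e^s=\theta^s+\sigma\Sigma_sw^s .
$$

For $0\le s\le T$, the initialization and (2) provide $g^s\in\partial\phi(z^s)$ with

$$
N_{s+1}(g^s+Hz^s-\hat\theta^s)+M_{s+1}Hw^s=0.\tag{11}
$$

At $s=T$, we have $\hat e^T=e$, $z^T=x^*$ and $y^T=x$.

*Step 1: the convex part.* Apply Jensen's inequality to (3), sum by parts, and use the subgradient inequality:

$$
\phi(x)-\phi(x^*)\le\sum_{s=1}^T\sum_{t=1}^Tn^s_t\big[\phi_t(z^{s-1}_t)-\phi_t(z^s_t)\big]\le-\sum_{s=1}^T\langle N_sg^{s-1},\Delta^s\rangle.\tag{12}
$$

*Step 2: the quadratic part.* Define

$$
\Phi_s=\tfrac12\langle y^s,Hy^s\rangle-\tfrac12\langle z^s,Hz^s\rangle+\langle\hat\theta^s,w^s\rangle-\frac{\|\hat e^s\|^2}{2\sigma}.
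$$

Then $\Phi_0=0$ and

$$
\mathrm{Reg}=\Phi_T+\frac{\|e\|^2}{2\sigma}+\phi(x)-\phi(x^*).
$$

The vector $u=\hat e^s-\hat e^{s-1}$ vanishes before block $s$, and $u_s=e_s-h_s$. From $s-1$ to $s$, the variables $(y,z,w,\hat\theta)$ change by $(M_s\Delta^s,\Delta^s,N_s\Delta^s,\mathbf Pu)$. The first-order part of $\Phi_s-\Phi_{s-1}$ is

$$
\big\langle M_sHy^{s-1}-Hz^{s-1}+N_s\hat\theta^{s-1},\Delta^s\big\rangle+\big\langle\mathbf P^\top w^{s-1}-\hat e^{s-1}/\sigma,\,u\big\rangle .
$$

The first term equals $\langle N_sg^{s-1},\Delta^s\rangle$ by (11). The second is zero by the definition of $\hat e^{s-1}$. By Lemma 4, the second-order part satisfies

$$
-\tfrac12\langle\Delta^s,(H-M_sHM_s)\Delta^s\rangle+\langle\mathbf Pu,N_s\Delta^s\rangle-\frac{\|u\|^2}{2\sigma}\le-\frac{\|e_s-h_s\|^2}{2\sigma\kappa_s}.
$$

Sum over $s$ and add (12). The subgradient terms cancel, which proves (4).

*Step 3: the exponential moment.* Let $\xi$ be an auxiliary standard Gaussian vector. For $c\ge0$,

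$$
\exp(c\|e_s\|^2/2)=\mathbb E_\xi\exp(\sqrt c\,\langle\xi,e_s\rangle).\tag{13}
$$

Take $c=1-1/\kappa_s$. Given $e_{<s}$, the function $\exp\big(\frac12\|e_s\|^2-\frac1{2\kappa_s}\|e_s-h_s\|^2\big)$ is then a positive mixture of exponentials of linear functions of $e_s$. By Assumption 2, its conditional expectation is at most its value for standard Gaussian $e_s$, namely

$$
(2\pi)^{-q/2}\int_{\mathbb R^q}\exp\Big(-\frac{\|y-h_s\|^2}{2\kappa_s}\Big)dy=\kappa_s^{q/2}.
$$

Iterated conditioning completes the proof. ∎

## C Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $D$ be the invertible lower triangular matrix with columns $\sqrt{\kappa_s}\,d^s$. Let $\mathbb Q$ be the law of $e=D\xi$, where $\xi$ is standard Gaussian. Let $U$ be the upper triangular part of $\Gamma D$, including the diagonal. By (7),

$$
U_{ks}=\sqrt{\kappa_s(c_k-c_{k-1})}\,\ell_s/c_s,\qquad k\le s.
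$$

By Lemma 1, $\mathrm{Reg}=\frac12\|U\xi-u'\|^2$, where $u'_k$ depends only on $\xi_{<k}$ and the algorithm's randomness. The block $(U\xi)_k$ is centered and independent of $u_k'$. Therefore

$$
\mathbb E_{\mathbb Q}\mathrm{Reg}\ge\frac q2\|U\|_F^2=\frac q2\sum_s\frac{\kappa_s\ell_s^2}{c_s}=\frac q2\sum_s\frac{c_s\omega_s^2}{(1-\sigma c_s\Omega_s)(1-\sigma c_s\Omega_{s+1})}=\Lambda_T'(\sigma).\tag{14}
$$

The log-likelihood ratio is

$$
\log\frac{d\mathbb Q}{d\mathbb P}=\tfrac12\|e\|^2-\tfrac12\|\xi\|^2-\Lambda_T(\sigma).\tag{15}
$$

Pairing (9) with $d^s$ gives $\|d^s\|^2=1/\kappa_s+\sigma\ell_s^2/c_s$. So the $\mathbb Q$-mean of (15) is $\sigma\Lambda_T'(\sigma)-\Lambda_T(\sigma)$. By Jensen's inequality,

$$
\log\mathbb E\exp(\sigma\,\mathrm{Reg})\ge\mathbb E_{\mathbb Q}\Big[\sigma\,\mathrm{Reg}-\log\frac{d\mathbb Q}{d\mathbb P}\Big]\ge\Lambda_T(\sigma).
$$

The last claim follows because $\mathrm{Reg}\ge0$ and $\Lambda_T(\sigma)\to\infty$ as $\sigma\uparrow\sigma_T$. ∎

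**Proof of Corollary 1.** Theorem 1 and Jensen's inequality give $\mathbb E\,\mathrm{Reg}\le\Lambda_T(\sigma)/\sigma$, which tends to $\Lambda_T'(0)=\mu_T$ as $\sigma\downarrow0$. The lower bound is (14) at $\sigma=0$.

For the tail, $\log\kappa_s\le\kappa_s-1$ gives $\Lambda_T(\sigma)\le\sigma\mu_T/(1-\sigma/\sigma_T)$. Apply Markov's inequality with the stated $\sigma$. ∎

## D Proofs of Lemma 3 and Theorem 3

### D.1 Proof of Lemma 3

With $k=T-s$, the definitions give

$$
c_s\omega_{s+i}^2=\frac{1-\lambda^{2s}}{1+\lambda^{2T+1}}\cdot\frac{\big(\sum_{j=0}^{k-i}p_j(\lambda^{i+j}+\lambda^{2k+1-i-j})\big)^2}{\sqrt{\alpha L}\,(1+\lambda^{2k+1})}.
$$

Thus $c_s\Omega_s$ equals $\nu_k$ times a factor that increases to one as $T\to\infty$ with $k$ fixed. This proves $\sigma_T\downarrow\sigma_*$.

Since $\lambda^{2k+1-i-j}\le\lambda^{i+j}$, the same formula and dominated convergence give

$$
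c_s\omega_{s+i}^2\le4(1-\rho_0)\nu\rho_0^i,\qquad c_s\omega_{s+i}^2\to(1-\rho_0)\nu\rho_0^i\quad\text{as }\min(s,T-s)\to\infty.\tag{16}
$$

Hence $c_s\Omega_s\le4\nu$ always, while $c_s\Omega_s\to\nu$ and $c_s\Omega_{s+1}\to\rho_0\nu$ in this limit. The bounds on $\sigma_*$ follow. For $\sigma<\sigma_*$, the summands of $\Lambda_T$ and $\Lambda_T'$ are uniformly bounded, so their averages converge as claimed. ∎

### D.2 Proof of Theorem 3

We first treat finitely many parameters. Fix a finite set $\mathcal S\subset(0,\sigma_*)$ and $\varepsilon\in(0,1)$. We construct an algorithm such that, for all large $T$ and all instances,

$$
\log\mathbb E\exp\big((1-\varepsilon)\sigma\,\mathrm{Reg}\big)\le T(\Lambda(\sigma)+\varepsilon)\qquad\text{for every }\sigma\in\mathcal S.\tag{17}
$$

Fix $\bar\sigma\in(\max\mathcal S,\sigma_*)$. In this proof, $K$ denotes constants that depend only on $\alpha,\beta,p$ and $\min\mathcal S$.

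*Step 1: guarding against bursts.* Consider an instance with any horizon. For $\sigma\in\mathcal S\cup\{\bar\sigma\}$, (4) gives $\mathrm{Reg}\le\|e\|^2/(2\sigma)$. Strong convexity gives $\frac\alpha2\|x-x^*\|^2\le\mathrm{Reg}$ and $\|x^*-z^0\|\le\|\mathbf Pe\|/\alpha$. Since $\|\mathbf P\|\le\sum_jp_j$, the trajectory of RHPA$(\sigma)$ satisfies

$$
\|x-z^0\|\le K\|e\|.\tag{18}
$$

For a threshold $\Theta$, let $\tau$ be the first stage with $\sum_{s\le\tau}\|e_s\|^2>\Theta$. The *guarded algorithm* follows RHPA$(\sigma)$ through stage $\tau$, or throughout if there is no such stage. Afterwards it follows RHPA$(\bar\sigma)$, simulated from the start. With $\mathcal E=\|e\|^2$, we claim that its regret is at most

$$
\mathcal L^\sigma+K\sqrt{\Theta\mathcal E}\,\mathbf 1_{\{\mathcal E>\Theta\}},\qquad
\mathcal L^\sigma:=\begin{cases}\mathrm{Reg}(\mathrm{RHPA}(\sigma)),&\mathcal E\le\Theta,\\ \mathcal E/(2\bar\sigma),&\mathcal E>\Theta.\end{cases}\tag{19}
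$$

Only the case $\mathcal E>\Theta$ needs proof. Let $x,\bar x$ be the trajectories of RHPA$(\sigma)$ and RHPA$(\bar\sigma)$ on $e$. Let $x',\bar x'$ be their trajectories on $\Pi_{<\tau}e$, whose parameter vector we call $\theta'$. Primed and unprimed trajectories agree through stage $\tau$.

Write $[x,y]$ for the trajectory that follows $x$ through $\tau$ and $y$ afterwards. Expanding the costs gives

$$
\begin{aligned}
C([x,\bar x];\theta)-C(\bar x;\theta)={}&C(x';\theta')-C([\bar x,x'];\theta')\\
&-\big\langle P(0)e_\tau+\beta(\bar x_{\tau+1}-x'_{\tau+1}),\ x'_\tau-\bar x'_\tau\big\rangle ,
\end{aligned}
$$

where the $\beta$ term is absent if $\tau$ is the last stage. The first difference on the right is at most the regret of $x'$, hence at most $\Theta/(2\sigma)$. By (18), the two vectors in the inner product have norms at most $K\sqrt{\mathcal E}$ and $K\sqrt\Theta$. The regret of $\bar x$ is at most $\mathcal E/(2\bar\sigma)$, so (19) follows.

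*Step 2: splitting the horizon.* Let $J_t(x;\theta)$ be the optimal cost of stages $t+1,\dots,T$ starting from $x_t=x$, with $J_T=0$. For $t<T$ it is a Moreau envelope, so it is finite, convex and differentiable. Its gradient is $\beta(x-x_+)$, where the optimal next action $x_+$ minimizes an $(\alpha+\beta)$-strongly convex function.

Perturbing that function by a $Y$-Lipschitz function, while keeping it $(\alpha+\beta)$-strongly convex, moves $x_+$ by at most $Y/(\alpha+\beta)$. Backward induction therefore shows that, for every $s$, the difference $J_t(\cdot;\theta)-J_t(\cdot;\theta^s)$ is Lipschitz with constant

$$
Y_t=\sum_{j=1}^{T-t}\Big(\frac\beta{\alpha+\beta}\Big)^j(\bar P|e|)_{t+j}.
$$

Young's convolution inequality gives $\sum_tY_t^2\le K\|e\|^2$.

Fix an epoch length $B$ and an offset $o\in\{1,\dots,B\}$. Cut the horizon after each stage $t\equiv o\pmod B$. Treat an epoch $(t_0,t_1]$ as a separate instance with initial action $x_{t_0}$ and initial predictions $\theta^{t_0}$, adding $J_{t_1}(\cdot;\theta^{t_0})$ to its last stage cost. Given the past, this instance belongs to $\mathcal I_{t_1-t_0}$. Let $R_k$ be the regret in the $k$-th such instance.

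With the true terminal costs $J_{t_1}(\cdot;\theta)$, the epoch regrets would telescope to $\mathrm{Reg}$. Adding a $Y$-Lipschitz function to an $\alpha$-strongly convex one raises an optimality gap $R$ to at most $R+Y\sqrt{2R/\alpha}+Y^2/(2\alpha)$. Hence

$$
\mathrm{Reg}\le(1+B^{-1/2})\sum_kR_k+K\sqrt B\sum_{t\equiv o}Y_t^2.\tag{20}
$$

*Step 3: learning $\sigma$.* Fix $(o,\Theta)$. In each epoch, start one guarded algorithm for each $\sigma\in\mathcal S$ from the current action. Play their average under exponential weights computed from the losses $\mathcal L^\sigma_k$ of earlier epochs.

We use the following guarantee [17, Theorem 2.2]. Suppose that in each of $m$ rounds the losses of $N$ experts lie in an interval of length $\delta$. Then, with a suitable learning rate, the total weighted loss exceeds that of each expert by at most $\delta\sqrt{(m/2)\log N}$.

Here $\delta\le K\Theta$, because the losses coincide when $\mathcal E_k>\Theta$. By convexity and (19), for every $\sigma\in\mathcal S$,

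$$
\sum_kR_k\le\sum_k\mathcal L^\sigma_k+K\sum_k\sqrt{\Theta\mathcal E_k}\,\mathbf 1_{\{\mathcal E_k>\Theta\}}+K\Theta\sqrt{T\log|\mathcal S|}.\tag{21}
$$

*Step 4: averaging offsets and thresholds.* Simulate Step 3 separately for every offset and every threshold $\Theta_j=4^j\Theta_0$, $1\le j\le B$. Play the average of these $B^2$ trajectories.

Each stage is a cut for only one offset, and $\sum_j\sqrt{\Theta_j\mathcal E}\,\mathbf 1_{\{\mathcal E>\Theta_j\}}\le2\mathcal E$. Convexity, (20) and (21) therefore give

$$
\mathrm{Reg}\le\frac{1+B^{-1/2}}{B^2}\sum_{o,j}\sum_k\mathcal L^{\sigma,o,j}_k+\frac K{\sqrt B}\|e\|^2+O(\sqrt T).\tag{22}
$$

The last term is deterministic, with a constant that depends on $B$, $\Theta_0$ and $\mathcal S$.

By (13) and Assumption 2, the energy $\mathcal E$ of any $m$ consecutive stages satisfies

$$
\mathbb E[\exp(c\,\mathcal E/2)\mid\text{past}]\le(1-c)^{-qm/2},\qquad0\le c<1.\tag{23}
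$$

Choose $c$ strictly between $\max\mathcal S/\bar\sigma$ and $1$. Given $B$, (23) lets us take $\Theta_0$ so large that in every epoch

$$
\mathbb E\big[\exp(\sigma\mathcal E_k/(2\bar\sigma))\mathbf 1_{\{\mathcal E_k>\Theta_0\}}\mid\text{past}\big]\le1 .
$$

By Theorem 1, an epoch of length $m$ then has $\mathbb E[\exp(\sigma\mathcal L^\sigma_k)\mid\text{past}]\le2\exp\Lambda_m(\sigma)$. At most two epochs are shorter than $B$, so

$$
\log\mathbb E\exp\Big(\sigma\sum_k\mathcal L_k^{\sigma,o,j}\Big)\le\frac TB\big(\Lambda_B(\sigma)+\log2\big)+O(1).
$$

For large $B$, we have $(1-\varepsilon)(1+B^{-1/2})\le1-\varepsilon/2$. Apply convexity of $X\mapsto\log\mathbb E\exp X$ to (22), giving total weight $1-\varepsilon/2$ to the losses and weight $\varepsilon/2$ to the energy term. With (23), the left side of (17), divided by $T$, is at most

$$
\frac{\Lambda_B(\sigma)+\log2}B-\frac{\varepsilon q}4\log\Big(1-\frac K{\varepsilon\sqrt B}\Big)+o(1).
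$$

By Lemma 3, a sufficiently large $B$ gives (17).

*Step 5: all parameters at once.* Take increasing finite sets $\mathcal S_m$ whose union is dense in $(0,\sigma_*)$, and let $\varepsilon_m\downarrow0$. At horizon $T$, use the construction for $m=m(T)$, where $m(T)\to\infty$ slowly enough that (17) holds. Since $\mathrm{Reg}\ge0$ and $\Lambda$ is continuous,

$$
\limsup_{T\to\infty}\frac1T\sup_{\mathcal I_T}\log\mathbb E\exp(\sigma\,\mathrm{Reg})\le\Lambda(\sigma)\qquad\text{for all }\sigma\in(0,\sigma_*).
$$

Markov's inequality gives the tail bound. Jensen's inequality and $\sigma\downarrow0$ give the mean bound. ∎

## E Proofs of Theorems 4 and 5

Fix $\sigma\in(0,\sigma_*)$, and let $D$ and $U$ be as in Appendix C. By (16), the entries of $\Gamma$, $D$ and $U$ at distance $j$ from the diagonal are $O(\lambda^j)$, uniformly in $T$. Their operator norms are therefore bounded.

### E.1 Proof of Theorem 4

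*Step 1: a change of measure.* Fix $A\ge0$, and let $s_*$ maximize $c_s\Omega_s$. Let $\zeta$ equal $\sqrt{2AT/\Omega_{s_*}}\,\Pi_{\ge s_*}\omega$ in the first coordinate of each block, and zero in the other coordinates. Then

$$
\tfrac12\|\zeta\|^2=AT,\qquad\tfrac12\|\chi\|^2=AT/\sigma_T,\quad\text{where }\chi=\Pi_{\le s_*}\Gamma\zeta .
$$

Let $\mathbb Q_\pm$ be the law of $e=D\xi\pm\zeta$. Its log-likelihood ratio is still given by (15). Under $\mathbb Q_\pm$, this ratio has mean $\sigma\Lambda_T'(\sigma)-\Lambda_T(\sigma)+AT$ and variance $O(T)$. By Chebyshev's inequality, any event $\mathcal B$ with $\mathbb Q_\pm(\mathcal B)\ge1/3$ satisfies

$$
\mathbb P(\mathcal B)\ge\exp\big(-T[\sigma\Lambda'(\sigma)-\Lambda(\sigma)+A]-o(T)\big).\tag{24}
$$

*Step 2: the regret under the new measure.* Couple the two signs through the same $\xi$ and the same internal randomness. Lemma 1 gives $\mathrm{Reg}^\pm=\frac12\|U\xi-u^\pm\pm\chi\|^2$, where $u^\pm_k$ is determined before $\xi_k$. The burst $\zeta$ is invisible when the first $s_*$ actions are chosen, so $u^+_k=u^-_k$ for $k\le s_*$. Thus

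$$
\mathrm{Reg}^\pm=\tfrac12\|U\xi-u^\pm\|^2+AT/\sigma_T\pm\langle U\xi-u^+,\chi\rangle .
$$

Choose the sign for which the last term is nonnegative with probability at least $1/2$, and write $u$ for the corresponding $u^\pm$.

Since $U$ is upper triangular, $(U^\top u)_s$ is determined before $\xi_s$. Iterated conditioning gives

$$
\mathbb E\exp\Big(\eta\langle u,U\xi\rangle-\frac{\eta^2}2\|U^\top u\|^2\Big)=1 .
$$

Take $\eta=\|U\|^{-2}$. Markov's inequality shows that $\langle u,U\xi\rangle-\frac12\|u\|^2\le\sqrt T$ with probability tending to one. Also, $\frac12\|U\xi\|^2$ has mean $\Lambda_T'(\sigma)$ and variance $O(T)$. So, with probability at least $1/2-o(1)$,

$$
\mathrm{Reg}\ge T\big(\Lambda'(\sigma)+A/\sigma_*\big)-o(T).
$$

*Step 3: choosing the parameters.* By Step 2, (24) applies to $\{\mathrm{Reg}\ge rT\}$ whenever $\Lambda'(\sigma)+A/\sigma_*>r$. If $r<r_*$, take $A=0$ and let $\sigma$ decrease to the solution of $\Lambda'(\sigma)=r$. If $r\ge r_*$, let $A$ decrease to $\sigma_*(r-\Lambda'(\sigma))$, and then let $\sigma\uparrow\sigma_*$. In both cases the bracket in (24) tends to $I(r)$. ∎

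### E.2 Proof of Theorem 5

By Lemma 1, $\mathbb E\,\mathrm{Reg}=\mu_T+\frac12\mathbb E\|u\|^2$, so $\mathbb E\|u\|^2=o(T)$. Since $u$ is affine in $e$ and $\|D\|$ is bounded, $\mathbb E_{\mathbb Q}\|u\|^2=o(T)$ as well. Hence, in $\mathbb Q$-probability,

$$
\mathrm{Reg}=\frac q2\|\Gamma D\|_F^2+o(T).
$$

The upper triangular part of $\Gamma D$ contributes $\Lambda_T'(\sigma)$ by (14). All entries of $\Gamma$ and $D$ are nonnegative, so the first subdiagonal satisfies

$$
(\Gamma D)_{s+1,s}^2\ge\sigma^2\big(c_{s+1}\omega_{s+1}^2-c_s\omega_{s+1}^2\big)\big(c_s\omega_s^2\big)\big(c_s\omega_{s+1}^2\big).
$$

By (16), the right side tends to $\sigma^2\rho_0(1-\rho_0)^4\nu^3$ as $\min(s,T-s)\to\infty$. Thus there is $c>0$, independent of $\sigma$, such that $\mathrm{Reg}\ge T(\Lambda'(\sigma)+c\sigma^2)$ with $\mathbb Q$-probability tending to one.

Given $r\in(\mu,r_*)$, let $\Lambda'(\sigma_r)=r$. Choose $\sigma<\sigma_r$ close enough that $\Lambda'(\sigma)+c\sigma^2>r$. Applying (24) with $A=0$ gives

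$$
\liminf_{T\to\infty}\frac1T\log\mathbb P(\mathrm{Reg}\ge rT)\ge-\big[\sigma\Lambda'(\sigma)-\Lambda(\sigma)\big]>-I(r),
$$

because $\sigma\Lambda'(\sigma)-\Lambda(\sigma)$ is strictly increasing and equals $I(r)$ at $\sigma_r$. ∎
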